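# Differentiability of convex-concave functions with finitely many concave variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x,y)$ be continuous, convex in a Banach space variable $x$, and concave in $y\in\mathbf R^m$. For $x\in\ell_p$, $2\le p<\infty$, there is an exact threshold. If $m<2(p-1)$, then for a residual set of $x$ the function $f$ is Fréchet differentiable at $(x,y)$ for almost every $y$. If $m\ge 2(p-1)$, then differentiability can fail for every $x$ and almost every $y$. In Hilbert space, two concave variables therefore suffice for failure.

For $m=1$ and an infinite dimensional 2-smooth space, the pointwise Hölder exponents $\alpha,\beta\in(0,1]$ that can be guaranteed together for the two partial derivatives are exactly those with $\alpha(1+2\beta)\le1$. In particular, $f$ has a first order expansion with remainder of order $3/2$ on a dense set, and may have no higher order anywhere. An application is given to well-posedness of convex programs in Hilbert space.

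## 1. Introduction

Let $X$ be a real Banach space, let $T\subset X$ and $S\subset\mathbf R^m$ be closed convex cones, and let $f(x,y)$ be convex in $x$ and concave in $y$. The symmetric dual problems of Dantzig, Eisenberg and Cottle [6] take the form

(PS): Minimize $f-f_yy$ subject to $x\in T$, $-f_y\in S^*$;

(DS): Maximize $f-f_xx$ subject to $y\in S$, $f_x\in T^*$,

with $S^*$ and $T^*$ the dual cones. First derivatives are needed to state these problems, and second derivatives for the classical duality proof. Craven [5] treated a nonsmooth version by averaging $f$ against a weighting function. His argument uses differentiability of $f$ almost everywhere, avoids second derivatives of $f$, and is confined to finite dimensions.

In finite dimensions, second derivatives do in fact exist almost everywhere, by Mignot's theorem on monotone operators [14]. This paper asks which derivatives remain when $X$ is infinite dimensional and $m$ is finite, as happens for a problem in a function space with finitely many constraints.

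Much is known when $y$ is absent. On a 2-smooth space, a continuous convex function has a remainder of order $2$ on a dense set (see [9], [4]). Wang [18] has recently shown that on separable Hilbert space it is twice Gâteaux differentiable on a dense set, settling a problem from the theory of Borwein and Noll [3]. For convex-concave functions, Borwein [2] proved generic differentiability. However, a residual set may meet every slice $\{x\}\times\mathbf R^m$ in a null set, and generic differentiability gives no order for the remainder.

*It will be shown that, in Hilbert space, one concave variable lowers the attainable order from $2$ to exactly $3/2$, and two concave variables can destroy differentiability almost everywhere on every slice.*

Section 2 obtains the threshold $m<2(p-1)$ for $\ell_p$, $p\geq 2$ (Theorems 1 and 2). The closest earlier work is that of Lindenstrauss, Preiss and Tišer [11], who use asymptotic smoothness of order about $t^m$ to control porous sets on typical $m$-dimensional surfaces, and the norm of Matoušek and Matoušková [12], which is almost nowhere Fréchet differentiable. Here the surfaces are fixed flat slices, and the critical order is $t^{1+m/2}$.

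Section 3 finds all the exponents for $m=1$ (Theorems 3 and 4). One consequence is that Wang's theorem has no analogue for convex-concave functions on any infinite dimensional product of nonzero Banach spaces.

A *saddle function* will mean a continuous $f:U\times W\to\mathbf R$, convex in $x$ and concave in $y$, where $U\subset X$ and $W\subset\mathbf R^m$ are nonempty open convex sets. For a function $g$ of $x$, put
$$\Delta_hg(x):=\tfrac12[g(x+h)+g(x-h)]-g(x).$$
Write $\Delta_hf(x,y)$ for this difference in the first variable, and put
$$\Delta^kf(x,y):=f(x,y)-\tfrac12[f(x,y+k)+f(x,y-k)].$$
Both are non-negative.

Some standard facts [15] will be used for a continuous convex $g$. The function $h\mapsto\Delta_hg(x)$ is convex, so $\Delta_{th}g(x)/t$ is nondecreasing in $t>0$. Each subgradient $q$ at $x$ satisfies
$$0\le g(x+h)-g(x)-qh\le2\Delta_hg(x),$$
and $g$ is Fréchet differentiable at $x$ exactly when $\Delta_hg(x)=o(\|h\|)$.

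If $B\subset W$ is a closed ball and $x_0\in U$, then $f$ is bounded near $\{x_0\}\times B$. Hence there are an open ball $U_0$ about $x_0$ and a constant $L>0$ such that $f$ is $L$-Lipschitz in each variable on the product of $U_0$ with a neighbourhood of $B$. Such a set $U_0\times B$ will be called a *box*. Let $[t]_+:=\max(t,0)$, and let $|\cdot|$ denote the Euclidean norm.

## 2. Differentiability for almost every $y$

Both positive results come from controlling all the functions $f(\cdot,y)$ by one convex function. This is constructed by taking the partial conjugate of Rockafellar [16] and averaging over the multiplier. The estimate compares the height of a cap with its volume, an idea used for convex bodies in [8].

For a convex $C^1$ function $\kappa$ on $\mathbf R^m$, define
$$\kappa_y(k):=\kappa(y+k)-\kappa(y)-\kappa'(y)\cdot k,\qquad \kappa_y^*(r):=\sup_k\,[r\cdot k-\kappa_y(k)].$$

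**LEMMA 1.** *Given $\kappa$ and a box $U_0\times B$, there is a Lipschitz convex function $V$ on $U_0$ such that, whenever $x\pm h\in U_0$ and $y\in B$,*
$$\Delta_hV(x)\ \ge\ \int_{|r|\le1}[\Delta_hf(x,y)-\kappa_y^*(r)]_+\,dr. \tag{1}$$

PROOF. Let $M:=L+1+\max_B|\kappa'|$, and set
$$F(x,\pi):=\max_{v\in B}\,[f(x,v)-\kappa(v)+\pi\cdot v],\qquad V(x):=\int_{|\pi|\le M}F(x,\pi)\,d\pi .$$
Each $F(\cdot,\pi)$ is convex and $L$-Lipschitz, so $V$ is convex and Lipschitz.

Let $\pi_0$ be a supergradient of $f(x,\cdot)$ at $y$. For $|r|\le1$, put $\pi:=\kappa'(y)-\pi_0+r$, so that $|\pi|\le M$, and put $A:=f(x,y)-\kappa(y)+\pi\cdot y$. The supergradient inequality gives
$$F(x,\pi)\le A+\kappa_y^*(r).$$
The choice $v=y$ gives
$$\tfrac12[F(x+h,\pi)+F(x-h,\pi)]\ge A+\Delta_hf(x,y).$$
Thus $\Delta_hF(x,\pi)\ge\Delta_hf(x,y)-\kappa^*_y(r)$. Since also $\Delta_hF(x,\pi)\ge0$ for every $\pi$, integration gives (1). ∎

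If $\kappa(y)=|y|^2$, then $\kappa_y^*(r)=|r|^2/4$. For $\|h\|\le1/(4L)$ there holds $\Delta_hf\le1/4$, and (1) becomes
$$\Delta_hV(x)\ge c_m\,[\Delta_hf(x,y)]^{1+m/2}\qquad(y\in B), \tag{2}$$
where $c_m:=\int_{\mathbf R^m}[1-|r|^2/4]_+\,dr$.

The modulus of asymptotic smoothness of $X$ (see [11]) is
$$\bar\rho(t):=\sup_{\|u\|=1}\ \inf_Z\ \sup_{h\in Z,\ \|h\|\le t}(\|u+h\|-1),$$
where $Z$ runs over the closed subspaces of finite codimension. For $\ell_p$ it equals $(1+t^p)^{1/p}-1$. For $c_0$ it vanishes when $t\le1$.

**THEOREM 1.** *Let $X$ be separable, with $\bar\rho(t)=o(t^{1+m/2})$ as $t\downarrow0$, and let $f$ be a saddle function on $U\times W\subset X\times\mathbf R^m$. Then, for each $x$ in a residual subset of $U$, the function $f$ is Fréchet differentiable at $(x,y)$ for almost every $y\in W$. This applies to $\ell_p$ when $m<2(p-1)$, and to $c_0$ for every $m$.*

PROOF. Since $W$ is a countable union of closed balls, it is enough to consider $y$ in one such ball $B$. Put $s:=1+m/2$. For $\varepsilon>0$, let $O_\varepsilon$ consist of those $x$ for which
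$$\sup\{\Delta_hf(x,y):\ y\in B,\ h\in Z,\ \|h\|\le t\}<\varepsilon t \tag{3}$$
for some closed subspace $Z$ of finite codimension, some box $U_0\times B$, and some $t$ with $0<t<\operatorname{dist}(x,X\setminus U_0)$. The Lipschitz property shows that $O_\varepsilon$ is open.

To show that $O_\varepsilon$ is dense, fix $x_0\in U$ and a box about it. Take $V$ as in (2), with Lipschitz constant $L_V$. Let $r\in(0,1)$ be any number small enough that $U_0$ contains the ball of radius $4r$ about $x_0$. Put
$$K:=2L_V+1,\qquad \phi(x):=K\max(\|x-x_0\|,r).$$
If $\|x-x_0\|\ge2r$, then $(V-\phi)(x)\le(V-\phi)(x_0)-r$.

For $0<t\le r/2$, put $\eta:=t^{s+1}<r$, and choose $x\in U_0$ where $V-\phi$ is within $\eta$ of its supremum. Then $u:=x-x_0$ has $\|u\|<2r$. If $\|u\|\le r/2$, then $\phi(x+h)=\phi(x)$ whenever $\|h\|\le t$; in this case take $Z=X$. Otherwise the definition of $\bar\rho$ supplies $Z$ such that
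$$\|u+h\|\le\|u\|+2r\bar\rho(2t/r)+\eta\qquad(h\in Z,\ \|h\|\le t).$$
In both cases, the choice of $x$ gives
$$\Delta_hV(x)\le\eta+K[2r\bar\rho(2t/r)+\eta]\qquad(h\in Z,\ \|h\|\le t).$$
The right side does not depend on $x$, and is $o(t^s)$. By (2), inequality (3) holds when $t$ is chosen small enough. So $O_\varepsilon$ contains a point within $2r$ of $x_0$.

By Mazur's theorem [15], the continuous convex function $\int_Bf(\cdot,y)\,dy$ is Gâteaux differentiable on a residual subset of $U$. Let $x$ belong to this subset and to every $O_{1/n}$. Let $D$ be a countable dense subset of the unit ball of $X$. For $e\in D$, dominated convergence gives
$$\int_B\lim_{\tau\downarrow0}\tau^{-1}\Delta_{\tau e}f(x,y)\,dy=0 .$$
Hence, for almost every $y\in B$, there holds $\Delta_{\tau e}f(x,y)=o(\tau)$ for all $e\in D$. The concave function $f(x,\cdot)$ is also differentiable almost everywhere. Fix $y$ with both properties.

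Let $0<\varepsilon<1$, and take $Z$ from (3), so that $\Delta_zf(x,y)\le\varepsilon\|z\|$ for small $z\in Z$. Since $X/Z$ is finite dimensional, there is a finite set $D_0\subset D$ such that each $h$ in the unit ball can be written
$$h=e+z+w,\qquad e\in D_0,\quad z\in Z,\quad\|w\|<\varepsilon .$$
Here $\|z\|\le3$. By convexity and the Lipschitz property,
$$\Delta_{\tau h}f\le\tfrac12\Delta_{2\tau e}f+\tfrac12\Delta_{2\tau z}f+L\varepsilon\tau\le o(\tau)+(3+L)\varepsilon\tau$$
at $(x,y)$, uniformly in $h$. Thus $f(\cdot,y)$ is Fréchet differentiable at $x$. Joint differentiability follows from the Appendix. ∎

The counterexample is built from peaks standing above a common level. Each coordinate of $x$ erects a new peak at the current level. The level is then raised just enough to keep the total size of the exposed peaks small. This rule turns out to depend convexly on $x$.

**THEOREM 2.** *Let $2\le p<\infty$ and $m\ge1$. There is a saddle function $f$ on $\ell_p\times\mathbf R^m$, Lipschitz on bounded sets, such that for every $x\in\ell_p$ the set*
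$$\{y:\ f(\cdot,y)\text{ is Fréchet differentiable at }x\}$$
*has zero $2(p-1)$-dimensional Hausdorff measure. If $m\ge2(p-1)$, this set is Lebesgue null.*

PROOF. Fix $\varepsilon>0$. Starting from $\lambda_0:=0$, define functions of $x=(x_1,x_2,\dots)$ by
$$a_n(x):=\lambda_{n-1}(x)+|x_n|,\qquad 
\lambda_n(x):=\min\Big\{\tau\ge0:\ \sum_{j\le n}[a_j(x)-\tau]_+^{\,p-1}\le\varepsilon\Big\}.$$
Then $\lambda_n\ge\lambda_{n-1}$, and $\lambda_n$ depends only on $x_1,\dots,x_n$. If $a_1,\dots,a_n$ are convex, then the displayed sum is convex in $(x,\tau)$, because $p-1\ge1$. So $\lambda_n$ has a convex epigraph. By induction, all the $a_n$ and $\lambda_n$ are convex.

To bound them, fix $x$ and put
$$P_n(\tau):=p^{-1}\sum_{j\le n}[a_j-\tau]_+^{\,p}.$$
The definition of $\lambda_n$ shows that $-P_n'\ge\varepsilon$ on $[\lambda_{n-1},\lambda_n)$. Therefore
$$P_n(\lambda_n)+\varepsilon(\lambda_n-\lambda_{n-1})\le P_n(\lambda_{n-1})=P_{n-1}(\lambda_{n-1})+|x_n|^p/p .$$
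On summing over $n$, it follows that $\lambda:=\lim\lambda_n$ is a finite convex function, with
$$0\le\lambda(x)\le\frac{\|x\|^p}{p\varepsilon},\qquad \sum_j[a_j(x)-\lambda(x)]_+^{\,p-1}\le\varepsilon. \tag{4}$$

Let $\{y_j\}$ be a dense sequence in $\mathbf R^m$, and define
$$G(x,v):=\max\Big\{\lambda(x),\ \sup_j\,[a_j(x)-|v-y_j|^2]\Big\},\qquad g(x,y):=\inf_v\,[G(x,v)+|v-y|^2].$$
The function $G(x,v)+|v|^2$ is jointly convex, so $g$ is convex in $x$. The function $g(x,y)-|y|^2$ is an infimum of affine functions of $y$, so it is concave in $y$. Also
$$\lambda(x)\le g(x,y)\le G(x,y)\le\lambda(x)+\|x\|,\qquad g(x,y_j)\ge a_j(x). \tag{5}$$
Thus $g-|y|^2$ is convex-concave and bounded on bounded sets. Consequently $g$ is Lipschitz on bounded sets.

Let $E_\varepsilon(x)$ be the union of the open balls with centres $y_j$ and radii $r_j:=[a_j(x)-\lambda(x)]_+^{1/2}$. By (4),
$$\sum_jr_j^{\,2(p-1)}\le\varepsilon. \tag{6}$$
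Suppose that $y\notin E_\varepsilon(x)$. Then $G(x,y)=\lambda(x)$, and so $g(x,y)=\lambda(x)$ by (5). If $e_j$ is the $j$th unit vector and $t>0$, then (5) also gives
$$\tfrac12[g(x+te_j,y_j)+g(x-te_j,y_j)]\ge\lambda_{j-1}(x)+t .$$
Let $j\to\infty$ along a subsequence with $y_j\to y$. The Lipschitz property yields
$$\sup_j\Delta_{te_j}g(x,y)\ge t\qquad\text{for every }t>0 .$$
So $g(\cdot,y)$ is not Fréchet differentiable at $x$.

Finally, let $g_n$ be the function obtained with $\varepsilon=2^{-n}$, and put
$$f(x,y):=\sum_{n\ge1}4^{-n}[g_n(x,y)-|y|^2].$$
By (4) and (5), this is convex-concave and bounded on bounded sets, hence Lipschitz on them. Since $\Delta_hf\ge4^{-n}\Delta_hg_n$, Fréchet differentiability of $f(\cdot,y)$ at $x$ requires $y\in E_{2^{-n}}(x)$ for every $n$. The conclusion follows from (6). ∎

## 3. Sharp exponents for one concave variable

Now let $m=1$. For $\alpha,\beta>0$, call $(x,y)$ a *point of type $(\alpha,\beta)$* if
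$$\Delta_hf(x,y)=O(\|h\|^{1+\alpha}),\qquad\Delta^kf(x,y)=O(|k|^{1+\beta})$$
as $h\to0$ and $k\to0$. The space $X$ is *2-smooth* if, for some equivalent norm and some constant $K$,
$$\|x+h\|^2+\|x-h\|^2-2\|x\|^2\le K\|h\|^2\qquad(x,h\in X).$$
Examples are Hilbert spaces and the spaces $L_p$, $2\le p<\infty$. Separability is not needed in this section.

The freedom to choose $\kappa$ in Lemma 1 allows smoothness in $y$ to be exchanged for smoothness in $x$. Call a probability measure $\mu$, with compact support $E\subset\mathbf R$, *$\beta$-regular* if
$$c\,d^\beta\le\mu([y-d,y+d])\le c'd^\beta\qquad(y\in E,\ 0<d\le1)$$
for some positive $c,c'$. Every interval carries such measures. For $\beta=1$, take normalized Lebesgue measure. For $0<\beta<1$, take the natural measure on a symmetric Cantor set with ratio $2^{-1/\beta}$.

**THEOREM 3.** *Let $X$ be 2-smooth, and let $f$ be a saddle function on $U\times W\subset X\times\mathbf R$. Let $0<\beta\le1$ and $\alpha=1/(1+2\beta)$, and let $\mu$ be $\beta$-regular with support $E\subset W$. Then each $x$ in a dense subset of $U$ has the following properties.*

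(i) *There are $C,\delta>0$ such that $\Delta_hf(x,y)\le C\|h\|^{1+\alpha}$ for every $y\in E$ and $\|h\|\le\delta$.*

(ii) *For $\mu$-almost every $y$, the point $(x,y)$ has type $(\alpha,\beta)$.*

*In particular, points of type $(\alpha,\beta)$ are dense in $U\times W$.*

PROOF. Choose a compact interval $B$ with $E\subset B\subset W$, and a box $U_0\times B$ about any given $x_0\in U$. Since $\mu$ has no atoms,
$$\kappa(y):=\int[y-v]_+\,d\mu(v)$$
is convex and $C^1$. Let $V$ be given by Lemma 1.

Apply the Borwein–Preiss principle [4] to $-V$ on a small closed ball about $x_0$. It gives an interior point $x$, arbitrarily near $x_0$, at which
$$V-\sum_jc_j\|\cdot-v_j\|^2$$
has a local maximum, for some bounded sequence $\{v_j\}$ and summable $c_j\ge0$. With the 2-smooth norm, this implies
$$\Delta_hV(x)\le C_0\|h\|^2 \tag{7}$$
for all small $h$.

Let $y\in E$ and $0<d\le1$, and put $b:=cd^\beta/2\le1$. At least one of $[y,y+d]$ and $[y-d,y]$ has measure at least $b$. Suppose that the first does; the other case is symmetric. Then $\kappa_y(k)\ge b[k-d]_+$ for all $k$, so $\kappa^*_y(r)\le bd$ for $0\le r\le b$. From (1) and (7),
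$$\Delta_hf(x,y)\le bd+C_0\|h\|^2/b .$$
Choose $d=\|h\|^{2/(1+2\beta)}$. Both terms are then constant multiples of $d^{1+\beta}=\|h\|^{1+\alpha}$. This proves (i).

Let $\nu$ be the non-negative Radon measure which is the second derivative of $-f(x,\cdot)$. For small $k>0$,
$$\Delta^kf(x,y)\le k\,\nu([y-k,y+k]).$$
By the differentiation theorem for Radon measures [13, Chapter 2], the ratio $\nu([y-k,y+k])/\mu([y-k,y+k])$ has a finite limit as $k\downarrow0$, for $\mu$-almost every $y$. At such $y$, there follows $\Delta^kf(x,y)=O(k^{1+\beta})$. This proves (ii). ∎

Sharpness comes from the value function of the continuous knapsack problem,
$$\Lambda_N(\xi,v):=\max\Big\{N^{-1/2}\,\xi\cdot q:\ q\in[0,1]^N,\ \sum_iq_i=Nv\Big\}\qquad(\xi\in\mathbf R^N,\ 0\le v\le1).$$
Up to normalization, this is the familiar Lorenz curve, or conditional value-at-risk [17]. It is convex and 1-Lipschitz in $\xi$, concave in $v$, and bounded in modulus by $|\xi|$.

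**LEMMA 2.** *Let $v\pm d\in[0,1]$ and $Nd\ge3$. For each $\xi\in\mathbf R^N$ and $t>0$, there is $\eta$ with $|\eta|=t$ and*
$$\Delta_\eta\Lambda_N(\xi,v)+\Delta^d\Lambda_N(\xi,v)\ge\tfrac12\,t\sqrt d .$$

PROOF. Order the coordinates so that $\xi_1\ge\dots\ge\xi_N$. The maximum at level $v$ is attained by $q^v_i:=\min(1,[Nv-i+1]_+)$.

The vector $\bar q:=\frac12(q^{v-d}+q^{v+d})$ has $\bar q_i=\frac12$ whenever $N(v-d)+1\le i\le N(v+d)$. Select an even number $n\ge2Nd-3\ge Nd$ of these indices. Let $w$ equal $1$ on half of them, $-1$ on the other half, and $0$ elsewhere. Both $\bar q+w/2$ and $\bar q-w/2$ are feasible at level $v$.

Put $\eta:=tw/|w|$, and use these two vectors at $\xi+\eta$ and $\xi-\eta$ respectively. This gives
$$\tfrac12[\Lambda_N(\xi+\eta,v)+\Lambda_N(\xi-\eta,v)]\ge N^{-1/2}\,\xi\cdot\bar q+\tfrac12t\sqrt{n/N}.$$
Since $N^{-1/2}\xi\cdot\bar q=\Lambda_N(\xi,v)-\Delta^d\Lambda_N(\xi,v)$, the result follows. ∎

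**THEOREM 4.** *For every infinite dimensional Banach space $X$, there is a Lipschitz saddle function on $X\times\mathbf R$ which has no point of type $(\alpha,\beta)$ for any $\alpha,\beta>0$ with $\alpha(1+2\beta)>1$.*

PROOF. Define
$$\tilde\Lambda_N(\xi,y):=\max_{0\le v\le1}\,[\Lambda_N(\xi,v)-8|y-v|].$$
This is convex and 1-Lipschitz in $\xi$, and concave and 8-Lipschitz in $y\in\mathbf R$. If $|\xi|\le1$ and $\frac14\le y\le\frac34$, then the supergradients of $\Lambda_N(\xi,\cdot)$ at $y$ have modulus at most $8$. So $\tilde\Lambda_N=\Lambda_N$ there.

Put $N_j:=24j2^j$. By Dvoretzky's theorem [7], there are linear maps $R_j:\mathbf R^{N_j}\to X^*$ with $\frac12|\xi|\le\|R_j\xi\|\le|\xi|$. Define $Q_j:X\to\mathbf R^{N_j}$ by $\xi\cdot Q_jx=(R_j\xi)(x)$. Then $\|Q_j\|\le1$. The image of the unit ball under $Q_j$ is convex, with support function $\|R_j\xi\|$, so it contains the Euclidean ball of radius $\frac13$. Set
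$$f(x,y):=\sum_{j\ge1}j^{-2}\,\tilde\Lambda_{N_j}\Big(\frac{Q_jx}{j},\ \frac12+\frac{y}{8j}\Big).$$
Each term vanishes at the origin, and the Lipschitz constants are summable. Thus $f$ is a Lipschitz saddle function.

Fix $(x,y)$. Let $j\ge1+\max(\|x\|,|y|)$, $k:=2^{-j}$ and $0<t\le1$. Apply Lemma 2 to the $j$th term, with $d=k/(8j)$ and $|\eta|=t/(3j)$. All the points involved lie where $\tilde\Lambda_{N_j}=\Lambda_{N_j}$. Choose $h$ with $Q_jh=j\eta$ and $\|h\|\le t$. The other terms have non-negative differences, so
$$\Delta_hf(x,y)+\Delta^kf(x,y)\ge\frac{t\sqrt k}{18j^4}. \tag{8}$$

Suppose that $(x,y)$ has type $(\alpha,\beta)$, and take $t=k^{(1+\beta)/(1+\alpha)}$. The left side of (8) is then $O(k^{1+\beta})$ as $j\to\infty$. Therefore
$$\frac{1+\beta}{1+\alpha}+\frac12\ge1+\beta,$$
which is equivalent to $\alpha(1+2\beta)\le1$. ∎

**COROLLARY 1.** (i) *If $X$ is 2-smooth and $m=1$, then every saddle function satisfies*
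$$f(z+w)=f(z)+f'(z)w+O(\|w\|^{3/2})$$
*at a dense set of points $z$. If $X$ is infinite dimensional, there is a saddle function for which no exponent greater than $3/2$ is valid at any point.*

(ii) *Let $X$ and $Y$ be nonzero Banach spaces, not both finite dimensional. Then some Lipschitz convex-concave function on $X\times Y$ has a second order Gâteaux expansion at no point.*

PROOF. For (i), use Theorem 3 with $\alpha=\beta=\frac12$, and the Appendix. A remainder of order $1+\alpha$ implies type $(\alpha,\alpha)$, which Theorem 4 excludes for $\alpha>\frac12$.

For (ii), exchange the variables and change the sign if necessary, so that $X$ is infinite dimensional. By composing with a nonzero functional on $Y$, it suffices to treat $Y=\mathbf R$. Suppose that the function of Theorem 4 has a second order Gâteaux expansion at $(x,y)$. Then
$$h\mapsto\sup_{0<t\le1}t^{-2}\Delta_{th}f(x,y)$$
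is finite, convex and lower semicontinuous on $X$. By Baire's theorem it is bounded near $0$. Hence $(x,y)$ has type $(1,1)$, a contradiction. ∎

## 4. Discussion

The results apply to optimal values, as well as to the function defining a dual pair. Let $H$ be a separable infinite dimensional Hilbert space, and let $\varphi:H\times\mathbf R^m\to\mathbf R\cup\{+\infty\}$ be convex and lower semicontinuous. Consider

(P: $a,b$): Minimize $\varphi(u,b)-\langle a,u\rangle$ over $u\in H$.

This covers convex programs with cost vector $a$ and $m$ constraints having right side $b$. Assume that the negative $f(a,b)$ of the optimal value is finite and continuous on an open convex product $U\times W$. It is then a saddle function.

The problem is *well-posed* if it has a minimizer to which every minimizing sequence converges in norm. By [1], this happens exactly when $f(\cdot,b)$ is Fréchet differentiable at $a$, and the derivative is then the minimizer. Generic well-posedness under joint perturbation of cost and constraints is known; see [10]. With the cost held fixed, the number of constraints becomes decisive.

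**COROLLARY 2.** (i) *Let $m=1$. For each $a$ in a residual subset of $U$, the problem is well-posed for every $b\in W$. Given a compact interval $J\subset W$, each $a$ in a dense subset of $U$ has constants $c,\delta>0$ such that the objective exceeds its minimum by at least $c\|u-u_b\|^4$ whenever $b\in J$ and $\|u-u_b\|\le\delta$. Here $u_b$ is the minimizer.*

(ii) *Let $m\ge2$. There is such a $\varphi$, with $U=H$ and $W=\mathbf R^m$, for which the problem fails to be well-posed for every $a$ and almost every $b$.*

PROOF. Apply Theorem 3(i) with $\beta=1$ and $E=J$. For a dense set of $a$, it gives
$$f(a+h,b)\le f(a,b)+\langle u_b,h\rangle+2C\|h\|^{4/3}$$
for $b\in J$ and small $h$. Hence
$$\varphi(u,b)-\langle a,u\rangle+f(a,b)\ge\langle u-u_b,h\rangle-2C\|h\|^{4/3}.$$
Taking $h=\theta\|u-u_b\|^2(u-u_b)$, with a small fixed $\theta>0$, gives the growth estimate.

The same bound shows that the open set defined by (3), with $Z=H$ and $B=J$, is dense for each $\varepsilon$. Intersecting over $\varepsilon=1/n$, and over countably many intervals covering $W$, gives the residual set.

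For (ii), take $f$ from Theorem 2 with $p=2$, and put $\varphi(u,b):=\sup_x[\langle x,u\rangle-f(x,b)]$. This is jointly convex and lower semicontinuous. By biconjugation, the optimal value is $-f(a,b)$. ∎

The Hessian hypothesis of smooth symmetric duality asks, in particular, that a partial Hessian exist. For the function of Theorem 4, existence of $f_{yy}$ at a point limits the exponent in $x$ to $1/3$. Existence of $f_{xx}$ excludes every positive exponent in $y$.

Some cases are not settled here. Theorem 4 bounds the attainable exponents for every $m\ge1$, since further variables can be ignored, but the bound is shown to be sharp only for $m=1$. The threshold of Section 2 is shown to be exact only for $p\ge2$, since the construction uses convexity of $[t]_+^{p-1}$.

## Appendix

Joint estimates for a saddle function follow from the two partial ones. Translate the point considered to $(0,0)$. Subtract the affine function formed from $f(0,0)$, a subgradient in $x$ and a supergradient in $y$. For small $r$, let $M(r)$ be the supremum of $|f(h,k)|$ over $\|h\|\le r$, $|k|\le r$. Let $\omega(r)$ be twice the supremum of $\Delta_hf(0,0)$ and $\Delta^kf(0,0)$ over the same range. In this range,
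$$0\le f(h,0)\le\omega(r),\qquad-\omega(r)\le f(0,k)\le0 .$$

Convexity in the first variable gives $f(\pm h/2,k)\le M(r)/2$, and then
$$f(h/2,k)\ge2f(0,k)-f(-h/2,k)\ge-2\omega(r)-M(r)/2 .$$
So $|f(h/2,k)|\le M(r)/2+2\omega(r)$. Repeating this argument in the concave variable gives
$$M(r/2)\le M(r)/4+3\omega(r). \tag{9}$$

Suppose that $\omega(r)=o(r)$. The number $l:=\limsup_{r\downarrow0}M(r)/r$ is finite, by the Lipschitz property, and (9) gives $l\le l/2$. Thus $l=0$, and $f$ is jointly Fréchet differentiable.

Suppose instead that $\omega(r)=O(r^{3/2})$. Then $N(r):=M(r)/r^{3/2}$ satisfies $N(r/2)\le2^{-1/2}N(r)+C$ for some constant $C$. Iteration shows that $N$ is bounded near $0$, so $M(r)=O(r^{3/2})$.
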